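# THE EXACT TRADE-OFF BETWEEN GAIN AND COVARIANCE DECAY IN LINEAR STOCHASTIC APPROXIMATION WITH GAUSSIAN DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Farden's 1975 report gives almost sure convergence of adaptive filters with gains of order $1/n$ when the data are stationary Gaussian with covariances $O(u^{-1/2})$. The present work determines how far these two conditions can be relaxed together.

Let the gains $\mu_n$ decrease to zero and have divergent sum, and let $g(u)$ decrease to zero. The algorithms are shown to converge almost surely for all zero-mean stationary Gaussian data with covariances $O(g(u))$ if and only if

$$\mu_n\,\ln(2+n\mu_n)\sum_{0\le u<1/\mu_n}g(u)\;\longrightarrow\;0 .$$

For gains $an^{-\alpha}$, $0<\alpha<1$, the condition becomes $g(u)=o(1/\ln u)$, whatever the value of $\alpha$. For these gains the exact worst-case order of the almost sure error is also found. Under a nondegeneracy condition, both the logarithmic threshold and the order are exact for each individual noise process with convex covariance. If stationarity is dropped, the worst-case threshold for the gain $a/n$ is $o(1/\ln\ln u)$.

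## I. INTRODUCTION

### A. Motivation

An adaptive filter with gain $\mu_n$ averages its data over about $1/\mu_n$ samples. A slowly decreasing gain forgets a poor initial weight quickly. However, it uses many short averages, and almost sure (a.s.) convergence requires all the late ones to be accurate. Correlation makes each of them less reliable.

Farden [1] proposed that convergence should be decided from the decay rate of the covariances. In the normal case [1, Section IV-B], his conditions are a gain of order $1/n$ and decay $O(u^{-1/2})$. He left convergence rates as a principal open issue. He also suggested that averaging the sample covariance over time, or along its diagonals, should increase the rate [1, Section V-D].

### B. Purpose

The purpose of this work is to find, for stationary Gaussian data,

1. exactly which pairs of a monotone gain and a monotone covariance bound guarantee a.s. convergence, and
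2. the best a.s. rate that such a bound guarantees when the gain is $an^{-\alpha}$, $0<\alpha<1$.

The lower bounds hold for filters of every length, including the averaged versions just mentioned.

### C. Contents and Organization

The algorithms are defined in Section II, and earlier work is reviewed in Section III. The new results are stated, proved and applied in Section IV. Section V contains a summary and the questions left open.

## II. ALGORITHMS AND DATA

### A. Quadratic Algorithms

Consider the recursion in $\mathbb R^p$

$$W_{n+1}=W_n+\mu_n(P_n-F_nW_n), \tag{2.1}$$

with $W_1$ arbitrary. A *gain* is a positive nonincreasing sequence with $\mu_n\to0$ and $\sum\mu_n=\infty$. Put $L_n=\lceil1/\mu_n\rceil$.

Except in Section IV-D, the data $\{Z_k\}$ form a zero-mean stationary Gaussian vector sequence. The algorithm is called *quadratic* if the following hold.

- For some fixed $q$, each entry of $F_k$ and $P_k$ is a constant plus a quadratic form in $(Z_{k-q},\dots,Z_k)$, with coefficients independent of $k$.
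- The matrix $R=EF_k$ is symmetric and positive definite.

The matrices $F_k$ themselves may be indefinite. With $w_o=R^{-1}EP_k$, $V_k=W_k-w_o$ and $C_k=P_k-F_kw_o$,

$$V_{k+1}=V_k-\mu_kF_kV_k+\mu_kC_k,\qquad EC_k=0. \tag{2.2}$$

An *envelope* is a nonincreasing sequence $g(0)=1,g(1),g(2),\dots$ tending to zero. The data *obey* $g$ if $\|EZ_0Z_u'\|$ is at most a constant times $g(u)$. Define

$$G(L)=\frac1L\sum_{u=0}^{L-1}g(u),\qquad H(L)=\frac1L\sum_{u=0}^{L-1}g(u)^2. \tag{2.3}$$

Both $G$ and $H$ are nonincreasing and tend to zero. The products $LG(L)$ and $LH(L)$ are nondecreasing, and $1/L\le H(L)\le G(L)$.

A prime denotes transpose. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ may depend on the algorithm and on the law of the data, but not on time indices or window lengths.

### B. Filtering Algorithms

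Let $x_k=s_k+y_k$, where the signal $s$ is white, the noise $y$ is independent of $s$, and both are zero-mean stationary Gaussian with unit variance. Put $X_k=(x_k,\dots,x_{k-p+1})'$. A *filtering algorithm* is (2.1) with the following choices.

- $F_k$ is $X_kX_k'$, or the Toeplitz matrix obtained by averaging $X_kX_k'$ along its diagonals, or the mean of either over the last $K$ instants, with $K$ fixed.
- $P_k$ is $E s_kX_k$, or $s_kX_k$, or the mean of $s_kX_k$ over the last $K$ instants.

These include the LMS algorithm and algorithms (4.112)–(4.115), (5.79) and (5.81) of [1]. All are quadratic, with $R=EX_kX_k'$ and $Rw_o=(1,0,\dots,0)'$.

The lower bounds use only one property of these algorithms.

**(N)** *The data are $Z_k=(y_k,\tilde Z_k)$, where $y$ is scalar and independent of $\tilde Z$. In some coordinate of $C_k$, the terms of degree two in $y$ are $\sum_{i,j=0}^qB_{ij}y_{k-i}y_{k-j}$, with $\beta=\sum_{i,j}B_{ij}\ne0$.*

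Every filtering algorithm satisfies (N). Indeed, at $y\equiv1$ the terms in question equal $-\mathbf 1'w_o$ in each coordinate. Suppose that $\mathbf 1'w_o=0$. Then $w_o'X_k=b_k-b_{k-1}$, where $b_k$ is a fixed linear combination of $x_k,\dots,x_{k-p+2}$. The equation for $w_o$ makes $w_o'X_k$ orthogonal to $b_{k-1}$. Hence $Eb_k^2=Eb_{k-1}^2+w_o'Rw_o$, which contradicts stationarity.

## III. EXISTING CONVERGENCE RESULTS

### A. Results for Stochastic Approximation

For the gain $1/n$, the decay condition of [1] is known to be unnecessary, since ergodicity suffices. See Györfi [2], Walk and Zsidó [3], and Kouritzin [4]. Tadić [5] transfers a.s. rates from the coefficients to the iterates.

The closest result for slower gains is that of Kouritzin and Sadeghi [6]. They take $\mu_n=n^{-\alpha}$ and linear processes whose coefficients give covariance decay $u^{-\nu}$, $0<\nu<1$. For Gaussian innovations their theorem yields

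$$|V_n|=o(n^{-\gamma})\ \text{ a.s.}\qquad\text{for }0\le\gamma<\alpha-\max(1/2,\,1-\nu). \tag{3.1}$$

They also allow heavy tails, which are not treated here.

More recent work concerns the interplay of gains and noise moments [7], mean-square bounds under additive long-memory noise [8], and pathwise rates for weighted empirical risk minimization under long memory [9].

### B. Results for Moving Averages

The reduction of convergence to sums over windows of bounded total gain is due to Kushner and Clark [10]. Its necessity was studied by Wang, Chong and Kulkarni [11]. Lemma 3 and inequality (4.8) below are versions of these ideas.

For independent data, the critical window length is logarithmic, as in the law of Erdős and Rényi [12]. For general ergodic data, Bellow, Jones and Rosenblatt [13] characterize the admissible windows through maximal inequalities over cones. Lemma 2 combines an estimate of that kind with Gaussian concentration.

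The condition $o(1/\ln u)$ is Berman's condition in the theory of Gaussian maxima [14]. Mittal and Ylvisaker [15] used convex covariances to study maxima beyond it.

### C. Critique

The bound (3.1) gives no conclusion when $\alpha\le\max(1/2,1-\nu)$, and it does not cover decay slower than a power. The window conditions of [10] and [11] concern sample paths, and do not say which covariances produce them. No necessary and sufficient covariance condition for general gains is known to the author.

## IV. NEW CONVERGENCE RESULTS

### A. Statement of the Results

**THEOREM 1.** *Let $\{\mu_n\}$ be a gain and $g$ an envelope. Consider the condition*

$$G(L_n)\ln(2+n\mu_n)\to0. \tag{4.1}$$

*(i) If (4.1) holds, then $V_n\to0$ a.s. for every quadratic algorithm whose data obey $g$.*

*(ii) If (4.1) fails, there is a stationary Gaussian noise $y$, with covariance between $0$ and $3g$, for which every filtering algorithm has $\limsup|V_n|>0$ a.s.*

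Now let

$$\mu_n=an^{-\alpha},\qquad a>0,\quad 0<\alpha<1. \tag{4.2}$$

Then $L_n$ takes every large integer value, and $\ln(2+n\mu_n)\asymp\ln L_n$. Since

$$g(L)\le G(L)\le L^{-1/2}+g(\lfloor\sqrt L\rfloor), \tag{4.3}$$

condition (4.1) is equivalent to $g(u)\ln u\to0$. Define

$$\rho_n=\sqrt{H(L_n)\ln n}+G(L_n)\ln n. \tag{4.4}$$

The monotonicity properties of $G$ and $H$ give $\rho_k\asymp\rho_n$ for $n/2\le k\le n$. They also give $\rho_k/\rho_n\to1$ when $k/n\to1$.

**THEOREM 2.** *Assume (4.2), and let $g$ be an envelope with $g(u)\ln u\to0$.*

*(i) Every quadratic algorithm whose data obey $g$ has $|V_n|=O(\rho_n)$ a.s.*

*(ii) There is a stationary Gaussian noise $y$, with covariance between $0$ and $3g$, for which every filtering algorithm has $\limsup|V_n|/\rho_n>0$ a.s.*

The noises in these two theorems are constructed. The next theorem applies to a given noise.

**THEOREM 3.** *Assume (4.2), and consider a quadratic algorithm satisfying (N). Suppose that the covariance $r$ of $y$ is a convex envelope and that $\tilde Z$ obeys $r$. Define $\rho_n$ with $g=r$. If $r(u)\ln u\to0$, then*

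$$0<\limsup_{n\to\infty}|V_n|/\rho_n<\infty\quad\text{a.s.}$$

*Otherwise $\limsup|V_n|>0$ a.s.*

### B. Upper Bounds

**LEMMA 1** (Laurent and Massart [16, Lemma 1]). *If $Y$ is a zero-mean Gaussian vector with covariance $\Sigma$, then for $t>0$*

$$\Pr\Big\{\big||Y|^2-\operatorname{tr}\Sigma\big|>2\|\Sigma\|_F\sqrt t+2\|\Sigma\|t\Big\}\le2e^{-t}.$$

Call $D_k$ a *centered form* if it is a fixed quadratic form in $(Z_{k-q},\dots,Z_k)$ minus its mean. The entries of $C_k$ and $F_k-R$ are centered forms. Moreover, $\|F_k\|\le f+D_k$ for some constant $f>0$ and some centered form $D_k$.

By polarization, each centered form is a finite linear combination of sequences $z_k^2-Ez_k^2$, with $z_k$ linear in $(Z_{k-q},\dots,Z_k)$. If the data obey $g$, then $|Ez_kz_l|\lesssim g((|k-l|-q)^+)$. The covariance matrix of $L$ consecutive $z_k$ therefore satisfies

$$\|\Sigma\|\lesssim LG(L),\qquad \|\Sigma\|_F^2\lesssim L^2H(L).$$

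Let $Y_L$ be the mean of $L$ consecutive terms $z_k^2-Ez_k^2$. Lemma 1 gives

$$\Pr\Big\{|Y_L|>c_1\big(\sqrt{H(L)t}+G(L)t\big)\Big\}\le2e^{-t}. \tag{4.5}$$

Because $H\le G$, it follows that

$$\Pr\{|Y_L|>x\}\le2\exp\big(-c_2\min(x,x^2)/G(L)\big). \tag{4.6}$$

When $G$ decreases very slowly, these probabilities need not be summable even over dyadic $L$. A union bound then fails. The next lemma uses stationarity to treat together all window lengths at which $G$ has about the same value.

**LEMMA 2.** *Suppose that the data obey $g$ and that (4.1) holds. For every centered form,*

$$\varepsilon_n:=\sup_{l\ge1}\frac{1}{l+L_n}\Big|\sum_{k=n}^{n+l-1}D_k\Big|\to0\quad\text{a.s.}$$

**PROOF.** It suffices to take $D_k=z_k^2-v$, where $v=Ez_k^2$. Fix $0<\varepsilon<1$. For $i\ge1$, let $b_i$ be the least integer with $G(b_i)\le2^{-i}$, and put

$$N_i=\exp(c_2\varepsilon^22^{i-1}).$$

Let $Y_{ij}$ be the mean of $D_k$ over the block $(j-1)b_i<k\le jb_i$, and let $U_{ij}=(|Y_{ij}|-\varepsilon)^+$. By (4.6),

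$$EU_{i1}\le\int_\varepsilon^\infty2e^{-c_2\varepsilon 2^ix}\,dx\le\frac{2}{c_2\varepsilon}N_i^{-2}.$$

The maximal ergodic inequality [17] states that a nonnegative stationary sequence satisfies $\Pr\{\sup_JJ^{-1}\sum_{j\le J}U_j>\lambda\}\le EU_1/\lambda$. Apply it for each $i$ with $\lambda=\varepsilon/N_i$. Since $\sum N_i^{-1}<\infty$, the Borel–Cantelli lemma shows that a.s., for all large $i$,

$$\sum_{j=1}^JU_{ij}\le\varepsilon J/N_i\qquad\text{for every }J\ge1. \tag{4.7}$$

For large $n$, let $i=i(n)$ be the largest index with $b:=b_i\le\varepsilon L_n$. Then $i(n)\to\infty$, and

$$2^{-i-1}<G(\lfloor\varepsilon L_n\rfloor)\le 2G(L_n)/\varepsilon.$$

Thus $\ln N_i\ge c_2\varepsilon^3/(8G(L_n))$. By (4.1), $N_i\ge2+n\mu_n$ for large $n$, and so $n/N_i\le L_n$.

The interval $[n,n+l)$ meets at most $l/b+2$ blocks, and at most two of them only partially. On any part of block $j$, nonnegativity of $z_k^2$ gives $|\sum D_k|\le b(2v+|Y_{ij}|)$. The last block met has an index $J$ with $bJ\le n+l+b$. Hence (4.7) yields

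$$\Big|\sum_{k=n}^{n+l-1}D_k\Big|\le4vb+\varepsilon(l+2b)+\frac{\varepsilon(n+l+b)}{N_i}\le(4v+4)\,\varepsilon\,(l+L_n).$$

Let $\varepsilon$ tend to zero through a countable set. Q.E.D.

For a sequence $D$ of scalars, vectors or matrices, and for large $n$, define

$$\Delta_n(D)=\max\Big\{\Big\|\sum_{k=n}^m\mu_kD_k\Big\|:\ m\ge n,\ \sum_{k=n}^m\mu_k\le1\Big\}.$$

**LEMMA 3.** *Suppose that, on a given sample path, $\Delta_n(F-R)\to0$ and $\|F_k\|\le f+D_k$ with $\Delta_n(D)\to0$. Fix a sufficiently small $\tau>0$. Let $n_1=1$, and let $n_{j+1}$ be the least $m$ with $\sum_{k=n_j}^{m-1}\mu_k\ge\tau$. Then there is $\theta<1$ such that, for large $j$,*

$$|V_{n_{j+1}}|\le\theta|V_{n_j}|+2\Delta_{n_j}(C),\qquad \max_{n_j\le k\le n_{j+1}}|V_k|\le2|V_{n_j}|+2\Delta_{n_j}(C).$$

**PROOF.** Let $\lambda$ be the least eigenvalue of $R$. Choose $\tau\le1/2$ with $\tau\|R\|\le1$, $4f\tau\le1$ and $32f^2\tau\le\lambda$. Write $n=n_j$, $m=n_{j+1}$ and $\Delta=\Delta_n(C)$. All sums below run over $n\le k<m$.

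As $j\to\infty$, $\sum\mu_kF_k\to\tau R$, and eventually $S:=\sum\mu_k\|F_k\|\le2f\tau\le1/2$. Let $d=\max_{n\le k\le m}|V_k-V_n|$. By (2.2), $d\le S(|V_n|+d)+\Delta$. Thus $d\le2S|V_n|+2\Delta$, which proves the second assertion.

Next,

$$V_m=\Big(I-\sum\mu_kF_k\Big)V_n-\sum\mu_kF_k(V_k-V_n)+\sum\mu_kC_k.$$

Therefore $|V_m|\le(1-\tau\lambda+2S^2+o(1))|V_n|+2\Delta$. Since $2S^2\le\tau\lambda/4$, one may take $\theta=1-\tau\lambda/2$. Q.E.D.

**PROOF of THEOREM 1(i).** Summation by parts and monotonicity of the gain give, for each centered form,

$$\Big|\sum_{k=n}^m\mu_kD_k\Big|\le\varepsilon_n\Big(\sum_{k=n}^m\mu_k+\mu_nL_n\Big).$$

By Lemma 2, $\Delta_n(D)\to0$ a.s. Hence Lemma 3 applies, $\Delta_n(C)\to0$, and $V_n\to0$. Q.E.D.

**PROOF of THEOREM 2(i).** Apply (4.5) with $t=3\ln n$ to each interval $[n,n+l)$ with $l\le2L_n$. Both $l\sqrt{H(l)}$ and $lG(l)$ are nondecreasing, so the Borel–Cantelli lemma gives

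$$\max_{l\le2L_n}\Big|\sum_{k=n}^{n+l-1}C_k\Big|=O(L_n\rho_n)\quad\text{a.s.}$$

For large $n$, every interval in the definition of $\Delta_n$ has length at most $2L_n$. Summation by parts then gives $\Delta_n(C)=O(\rho_n)$.

Lemma 3 applies as in the preceding proof. Under (4.2), $n_{j+1}/n_j\to1$, so $\rho_{n_{j+1}}/\rho_{n_j}\to1$. The first inequality of Lemma 3 now shows that $|V_{n_j}|/\rho_{n_j}$ is bounded. The second covers the intermediate indices. Q.E.D.

### C. Lower Bounds

An inaccurate window average forces an error in the weights. Let $J$ be an integer interval with last point $m$, and let $V^*$ be the maximum of $|V_k|$ on $J\cup\{m+1\}$. By (2.2), $C_k=(V_{k+1}-V_k)/\mu_k+F_kV_k$. Since $1/\mu_k$ is nondecreasing, summation by parts gives

$$\Big|\sum_{k\in J}C_k\Big|\le V^*\Big(\frac2{\mu_m}+\sum_{k\in J}\|F_k\|\Big). \tag{4.8}$$

It is therefore enough to find a window on which $\sum C_k$ is large and $\sum\|F_k\|$ is of ordinary size.

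**LEMMA 4.** *Let $\xi$ be a standard Gaussian vector, and let $Q(\xi)=\xi'A\xi+h'\xi+h_0$ with $A$ symmetric. For every $h$, $h_0$ and $t\ge1$,*

$$\Pr\Big\{|Q(\xi)|\ge\tfrac13\big(\|A\|_F\sqrt t+\|A\|t\big)\Big\}\ge e^{-6t}.$$

**PROOF.** A standard normal variable exceeds $\sqrt t$ in modulus with probability at least $e^{-2t}$. Hence

$$\Pr\{|A\xi|\ge\|A\|\sqrt t\}\ge e^{-2t}.$$

Since $E|A\xi|^4\le3\|A\|_F^4$, the Paley–Zygmund inequality gives

$$\Pr\{|A\xi|\ge\|A\|_F/\sqrt2\}\ge1/12.$$

Let $x$ be the larger of these two thresholds. By symmetry of $\xi$,

$$\Pr\{|2A\xi+\sqrt2h|\ge2x\}\ge\tfrac12\min(1/12,\,e^{-2t}).$$

Let $\eta$ be an independent copy of $\xi$. Then

$$Q\Big(\frac{\xi+\eta}{\sqrt2}\Big)-Q\Big(\frac{\xi-\eta}{\sqrt2}\Big)=(2A\xi+\sqrt2h)'\eta.$$

Both terms on the left have the law of $Q(\xi)$. Conditioning on $\xi$ therefore gives

$$2\Pr\{|Q(\xi)|\ge x\sqrt t\}\ge\tfrac12\min(1/12,\,e^{-2t})\,e^{-2t}\ge2e^{-6t}.$$

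Finally, $3x\sqrt t\ge\|A\|_F\sqrt t+\|A\|t$. Q.E.D.

A convex envelope $r$ has Pólya's representation as a mixture of triangles:

$$r(u)=\sum_{\ell\ge1}\pi_\ell(1-u/\ell)^+,\qquad \pi_\ell=\ell\,[r(\ell-1)-2r(\ell)+r(\ell+1)]\ge0,$$

with $\sum\pi_\ell=1$. A Gaussian sequence with this covariance can be realized as

$$y_k=\sum_{\ell\ge1}\sqrt{\pi_\ell/\ell}\ \sum_{i=0}^{\ell-1}\xi_{\ell,k-i}, \tag{4.9}$$

where the $\xi_{\ell,k}$ are independent standard normal variables.

For an integer $M$, let $\bar y_k$ be the part of (4.9) with $\ell\le M$, and let $r_M$ be its covariance. Define $G_M$ and $H_M$ by (2.3) with $r_M$ in place of $g$.

**LEMMA 5.** *Let the coefficients $B_{ij}$ be as in (N), and let $J$ be an interval of length $L$. Let $A$ be the symmetric matrix, in the variables $\xi$, of the form*

$$\sum_{k\in J}\sum_{i,j}B_{ij}\,\bar y_{k-i}\bar y_{k-j}.$$

*For large $L$, uniformly in $M\ge L$,*

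$$\|A\|\gtrsim LG_M(L),\qquad\|A\|_F\gtrsim L\sqrt{H_M(L)}.$$

**PROOF.** Let $A_0$ be the matrix of $\sum_J\bar y_k^2$. It has the same nonzero eigenvalues as $\Sigma=(r_M(|k-l|))_{k,l\in J}$. Since $r_M$ is nonnegative and nonincreasing, Chebyshev's sum inequality gives

$$\|A_0\|\ge\frac{\mathbf 1'\Sigma\mathbf 1}{L}\ge\tfrac12LG_M(L),\qquad\|A_0\|_F^2\ge\tfrac12L^2H_M(L). \tag{4.10}$$

To compare $A$ with $\beta A_0$, write

$$2\bar y_{k-i}\bar y_{k-j}=\bar y_{k-i}^2+\bar y_{k-j}^2-(\bar y_{k-i}-\bar y_{k-j})^2.$$

The sum $\sum_J\bar y_{k-i}^2$ differs from $\sum_J\bar y_k^2$ by at most $2q$ squares. Each of these has a matrix of rank at most one and norm at most one. The sequence

$$\bar y_k-\bar y_{k-1}=\sum_{\ell\le M}\sqrt{\pi_\ell/\ell}\,(\xi_{\ell,k}-\xi_{\ell,k-\ell})$$

has covariance operator of norm at most $4$. Thus the matrix of $\sum_J(\bar y_{k-i}-\bar y_{k-j})^2$ has norm at most $4q^2$ and rank at most $L$. Consequently

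$$\|A-\beta A_0\|\lesssim1,\qquad\|A-\beta A_0\|_F\lesssim\sqrt L. \tag{4.11}$$

Now fix $\ell_0$ with $\pi_{\ell_0}>0$, and consider the principal submatrix of $A$ belonging to the variables $\xi_{\ell_0,\cdot}$. It has order $L+O(1)$ and bounded bandwidth. Setting all these variables equal to one shows that its entries sum to $L\beta\pi_{\ell_0}\ell_0$. Hence $\|A\|\gtrsim1$ and $\|A\|_F\gtrsim\sqrt L$.

Combining these bounds with (4.11) gives $\|A_0\|\lesssim\|A\|$ and $\|A_0\|_F\lesssim\|A\|_F$. The result follows from (4.10). Q.E.D.

**LEMMA 6.** *Consider a quadratic algorithm satisfying (N), with $y$ given by (4.9) and with $\tilde Z$ obeying some envelope. Along a sequence $n\to\infty$, put $L=L_n$ and choose $M\ge L$ and $t\ge1$ such that*

$$tG_M(L)\le1,\qquad (n/M)e^{-7t}\to\infty.$$

*There is a constant $c>0$ such that, with probability tending to one along the sequence,*

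$$\max_{n/2\le k\le n}|V_k|\ge c\Big(\sqrt{H_M(L)\,t}+G_M(L)\,t\Big). \tag{4.12}$$

*In particular, (4.12) holds infinitely often a.s.*

**PROOF.** Place $N\gtrsim n/M$ intervals of length $L$ in $[n/2,n-1]$, separated by gaps of length $M+q$. For each such interval $J$, let $J^+$ be its extension by $q$ points to the left. The vectors $(\bar y_k)_{k\in J^+}$ depend on disjoint sets of the variables $\xi$. They are therefore independent of each other and of

$$\mathcal B=\sigma(y-\bar y,\ \tilde Z).$$

Consider the $\mathcal B$-measurable quantities

$$L^{-1}\sum_{k\in J^+}\big[(y_k-\bar y_k)^2+|\tilde Z_k|^2\big].$$

Their means are bounded. Their variances tend to zero uniformly, because the covariance of $y-\bar y$ lies between $0$ and $r$, and $\tilde Z$ obeys an envelope. Call $J$ *ordinary* if its quantity exceeds its mean by at most one. By the inequalities of Chebyshev and Markov, at least $N/2$ intervals are ordinary with probability tending to one.

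For $L\ge q$, the covariance matrix of $(\bar y_k)_{k\in J^+}$ has trace at most $2L$ and norm at most $4LG_M(L)$. Its squared Frobenius norm is thus at most $8L^2G_M(L)$. Lemma 1, with $8t$ in place of $t$, gives

$$\Pr\Big\{\sum_{J^+}\bar y_k^2>82L\Big\}\le2e^{-8t}.$$

Condition on $\mathcal B$. The coordinate of $\sum_JC_k$ specified in (N) is then a polynomial of degree two in $\xi$, with the matrix $A$ of Lemma 5. By Lemmas 4 and 5, for a suitable constant $c_3>0$, the event

$$\Big|\sum_JC_k\Big|\ge c_3L\Big(\sqrt{H_M(L)t}+G_M(L)t\Big)\quad\text{and}\quad\sum_{J^+}\bar y_k^2\le82L$$

has conditional probability at least $e^{-6t}-2e^{-8t}\ge e^{-7t}$.

These events are conditionally independent. When there are at least $N/2$ ordinary intervals, the conditional probability that the event fails on all of them is at most $\exp(-Ne^{-7t}/2)$, which tends to zero.

On an ordinary interval where the event occurs, $\sum_J\|F_k\|\lesssim L$. Also $1/\mu_m\le L$ for $m\le n$. Inequality (4.8) now gives (4.12). Q.E.D.

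**PROOF of THEOREMS 1(ii) and 2(ii).** For Theorem 1, choose $n_i\to\infty$ along which the left side of (4.1) is bounded away from zero. Since $G\to0$, necessarily $n_i\mu_{n_i}\to\infty$. For Theorem 2, choose any $n_i\to\infty$.

In either case put $\ell_i=L_{n_i}$, so that $n_i/\ell_i\to\infty$. Pass to a subsequence on which $\ell_i$ increases strictly and $g(\ell_{i+1})\le g(\ell_i)/2$. Define

$$r(u)=\kappa\Big[\sum_{\ell\ge1}\big(g(\ell-1)-g(\ell)\big)(1-u/\ell)^++\sum_ig(\ell_i)(1-u/\ell_i)^+\Big], \tag{4.13}$$

where $\kappa$ makes $r(0)=1$. The first sum is at most $g(u)$ and equals one at $u=0$. The second is at most $2g(u)$. Hence $1/3\le\kappa\le1$, and $r$ is a convex envelope with $r\le3g$. Let $y$ have covariance $r$.

Take $n=n_i$ and $M=L=\ell_i$. For $2u\le L$, retain in (4.13) only the terms $2u<\ell\le L$ of the first sum and term $i$ of the second. This gives

$$r_M(u)\ge\frac\kappa2\big[g(2u)-g(L)\big]+\frac\kappa2\,g(L)\ge\frac{g(2u)}6 .$$

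Therefore

$$G(L)/12\le G_M(L)\le3G(L),\qquad H_M(L)\ge H(L)/72.$$

Lemma 6 applies, for large $i$, with

$$t=\min\Big\{\tfrac18\ln(n/L),\ \frac1{3G(L)}\Big\}.$$

For Theorem 1, $\ln(n/L)\sim\ln(2+n\mu_n)$, so $tG_M(L)$ is bounded away from zero. Thus $\limsup|V_n|>0$ a.s.

For Theorem 2, $G(L)\ln n\to0$, so $t\asymp\ln n$. The right side of (4.12) is then at least a constant times $\rho_n$. Since $\rho_k\asymp\rho_n$ on $[n/2,n]$, the assertion follows. Q.E.D.

**PROOF of THEOREM 3.** Put $T(x)=\sum_{\ell>x}\pi_\ell$. Then $r(u)\le T(u)$, and for $M\ge L$,

$$0\le r-r_M\le T(M),\qquad G_M(L)\ge\tfrac12\big(T(L)-T(M)\big). \tag{4.14}$$

Fix $\sigma$ with $1<\sigma<1/\alpha$. Starting from a large integer $x_1$, define $x_{j+1}=\lceil x_j^\sigma\rceil$ and

$$d_j=\big(T(x_j)-T(x_{j+1})\big)\ln x_j .$$

For each $j$, choose $n$ with $L=L_n=x_j$, and take $M=x_{j+1}$. Then $\ln n\asymp\ln x_j$ and $n/M\gtrsim n^{1-\alpha\sigma}$. Lemma 6 applies with

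$$t=\min\Big\{\frac{1-\alpha\sigma}8\ln n,\ \frac1{G_M(L)}\Big\}.$$

*Case 1: $d_j$ does not tend to zero.* By (4.14), $tG_M(L)$ is bounded away from zero along a subsequence. Hence $\limsup|V_n|>0$ a.s. By Theorem 1(i), $r(u)\ln u$ cannot tend to zero in this case.

*Case 2: $d_j\to0$.* Since $\ln x_{j+1}\ge\sigma\ln x_j$,

$$T(x_j)\ln x_j=\sum_{i\ge j}d_i\frac{\ln x_j}{\ln x_i}\le\frac\sigma{\sigma-1}\sup_{i\ge j}d_i\longrightarrow0. \tag{4.15}$$

Monotonicity of $T$ and the bound $\ln x_{j+1}\lesssim\ln x_j$ now give $r(u)\ln u\to0$. Theorem 2(i) supplies the upper bound, and $t\asymp\ln n$.

Because $d_j$ is nonnegative and tends to zero, $d_j=\sup_{i\ge j}d_i$ for infinitely many $j$. For these $j$, (4.14) and (4.15) give $T(M)\le T(L)\lesssim G_M(L)$. The first part of (4.14) also gives

$$G(L)\le G_M(L)+T(M),\qquad\sqrt{H(L)}\le\sqrt{H_M(L)}+T(M).$$

It follows that $\rho_n\lesssim\sqrt{H_M(L)t}+G_M(L)t$ along this subsequence. Lemma 6 supplies the lower bound. Q.E.D.

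### D. Data That Are Not Stationary

Corollary 2 of [1] assumes constant means and covariance bounds, but not stationarity. In that setting there is a threshold even at the gain $a/n$.

**THEOREM 4.** *Let $\mu_n=a/n$ and let $g$ be an envelope. Consider quadratic algorithms with zero-mean jointly Gaussian data, not necessarily stationary, such that $\|EZ_kZ_l'\|\lesssim g(|k-l|)$ and such that $EF_k$ and $EP_k$ are constant. All of them satisfy $V_n\to0$ a.s. if and only if $g(u)\ln\ln u\to0$.*

**PROOF.** Suppose that the condition holds. By (4.3), $G(n)\ln\ln n\to0$. The derivation of (4.6) did not use stationarity. For each $\varepsilon>0$, the Borel–Cantelli lemma therefore gives

$$n^{-1}\sum_{k\le n}(z_k^2-Ez_k^2)\to0\quad\text{a.s. along } n=\lfloor(1+\varepsilon)^j\rfloor .$$

Since $z_k^2\ge0$ and $Ez_k^2$ is bounded, the upper limit of the modulus over all $n$ is $O(\varepsilon)$. It is thus zero. As $n+l\lesssim l+L_n$, the conclusion of Lemma 2 holds. The proof of Theorem 1(i) then applies unchanged.

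Conversely, suppose that $g(u)\ln\ln u\ge\delta>0$ infinitely often. Put $\gamma_j=g(2^j)$ and

$$y_k=\sqrt{1-\gamma_j}\,\zeta_k+\sqrt{\gamma_j}\,\xi_j,\qquad2^j\le k<2^{j+1},$$

where all the $\zeta_k$ and $\xi_j$ are independent standard normal variables. These data have unit variance and satisfy the covariance bound. Take $p=1$, $F_k=y_k^2$ and $P_k=1$.

Let $S_j$ be the mean of $y_k^2$ over block $j$. Then $S_j=1+\gamma_j\xi_j^2+o(1)$ a.s. On the event $V_n\to0$, inequality (4.8) gives $|S_j-1|\le o(1)(4/a+S_j)$, and so $S_j\to1$.

However, for infinitely many $j$ one has $\gamma_i\ge\delta/\ln(j+1)$ for all $i\le j$. Also, $\max_{j/2\le i\le j}\xi_i^2\ge\ln(j+1)$ with probability tending to one. Hence $\limsup\gamma_j\xi_j^2\ge\delta$ a.s., and the event $V_n\to0$ has probability zero. Q.E.D.

### E. Application of the Theorems

**EXAMPLE 1.** Take the envelope of [1], $g(u)=(1+u)^{-1/2}$. Condition (4.1) becomes

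$$\mu_n=o\big((\ln n)^{-2}\big).$$

This is the exact range of monotone gains that Farden's decay condition supports. More generally, the range for $g(u)=(1+u)^{-\nu}$, $0<\nu<1$, is $\mu_n=o((\ln n)^{-1/\nu})$. For a summable envelope it is $\mu_n=o(1/\ln n)$.

**EXAMPLE 2.** If $\mu_n=O(1/n)$, every envelope satisfies (4.1). No other gain has this property. Indeed, suppose that $n_i\mu_{n_i}$ increases to infinity. Then (4.1) fails for an envelope equal to $1/\ln(2+n_i\mu_{n_i})$ on $L_{n_{i-1}}\le u<L_{n_i}$ for large $i$.

For the intermediate gain $\mu_n=(\ln n)^b/n$, with $b>0$ and $n$ large, the exact requirement is $g(u)=o(1/\ln\ln u)$.

**EXAMPLE 3.** Take any filtering algorithm with gain (4.2). Theorem 3 gives the following exact orders, in the sense of the upper limit.

| Noise covariance $r(u)$ | Almost sure order of the error |
|---|---|
| $(1+u)^{-\nu}$, $\nu>1/2$ | $n^{-\alpha/2}\sqrt{\ln n}$ |
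| $(1+u)^{-\nu}$, $0<\nu\le1/2$ | $n^{-\alpha\nu}\ln n$ |
| $(\ln(e+u))^{-b}$, $b>1$ | $(\ln n)^{1-b}$ |
| $(\ln(e+u))^{-b}$, $0<b\le1$ | does not tend to zero |

Thus the exponent $1/2$ in [1] marks the point at which the white-noise rate is lost, while convergence persists down to logarithmic decay. The true exponent $\alpha\min(\nu,1/2)$ strictly exceeds the bound in (3.1) for all $0<\alpha<1$ and $0<\nu<1$.

The orders are the same for every fixed $K$, with or without diagonal averaging. For these gains and noises, therefore, the modifications proposed in [1, Section V-D] do not improve the order of the a.s. error.

## V. CONCLUSION

### A. Summary of New Results

For monotone gains and zero-mean stationary Gaussian data, (4.1) is necessary and sufficient for a covariance envelope to guarantee a.s. convergence. For gains $an^{-\alpha}$, $0<\alpha<1$, the threshold is $o(1/\ln u)$, and the best guaranteed rate is (4.4). Under the hypotheses of Theorem 3, both are exact for each convex noise covariance. Without stationarity, the worst-case threshold at gain $a/n$ is $o(1/\ln\ln u)$.

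### B. Suggestions for Future Work

Necessity in Theorem 1 refers to the whole class of data obeying an envelope. A criterion for an arbitrary individual Gaussian process has not been obtained here. Also left open are the value of the upper limit in Theorem 3, exact rates for gains close to $1/n$, and the corresponding trade-off for non-Gaussian linear processes.

## REFERENCES

1. Farden, D.C., *Stochastic Approximation with Correlated Data*, ONR Technical Report No. 11, Colorado State University, 1975.
2. Györfi, L., "Stochastic Approximation from Ergodic Sample for Linear Regression," *Z. Wahrsch. Verw. Gebiete, 54*, 1980, pp. 47–55.
3. Walk, H., and L. Zsidó, "Convergence of the Robbins–Monro Method for Linear Problems in a Banach Space," *J. Math. Anal. Appl., 139*, 1989, pp. 152–177.
4. Kouritzin, M.A., "On the Convergence of Linear Stochastic Approximation Procedures," *IEEE Trans. Inform. Theory, 42*, 1996, pp. 1305–1309.
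5. Tadić, V.B., "On the Almost Sure Rate of Convergence of Linear Stochastic Approximation Algorithms," *IEEE Trans. Inform. Theory, 50*, 2004, pp. 401–409.
6. Kouritzin, M.A., and S. Sadeghi, "Convergence Rates and Decoupling in Linear Stochastic Approximation Algorithms," arXiv:1501.02414, 2015.
7. Nguyen, H.H., Q.D.T. Nguyen, D.A. Nguyen, and S.T. Maguluri, "Almost Sure Convergence of Stochastic Approximation: An Interplay of Noise and Step Size," arXiv:2602.10580, 2026.
8. Chandak, S., A. Yadav, A. Ozgur, and N. Bambos, "Heavy-Tailed and Long-Range Dependent Noise in Stochastic Approximation: A Finite-Time Analysis," arXiv:2603.19648, 2026.
9. Moldavskaya, E., "Weighted Empirical Risk Minimization for Machine Learning under Long-Range Dependence: Exact Pathwise Rates and Learning-Error Geometry," arXiv:2609.10767, 2026.
10. Kushner, H.J., and D.S. Clark, *Stochastic Approximation Methods for Constrained and Unconstrained Systems*, Springer, New York, 1978.
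11. Wang, I.-J., E.K.P. Chong, and S.R. Kulkarni, "Equivalent Necessary and Sufficient Conditions on Noise Sequences for Stochastic Approximation Algorithms," *Adv. Appl. Probab., 28*, 1996, pp. 784–801.
12. Erdős, P., and A. Rényi, "On a New Law of Large Numbers," *J. Analyse Math., 23*, 1970, pp. 103–111.
13. Bellow, A., R. Jones, and J. Rosenblatt, "Convergence for Moving Averages," *Ergodic Theory Dynam. Systems, 10*, 1990, pp. 43–62.
14. Berman, S.M., "Limit Theorems for the Maximum Term in Stationary Sequences," *Ann. Math. Statist., 35*, 1964, pp. 502–516.
15. Mittal, Y., and D. Ylvisaker, "Limit Distributions for the Maxima of Stationary Gaussian Processes," *Stochastic Process. Appl., 3*, 1975, pp. 1–18.
16. Laurent, B., and P. Massart, "Adaptive Estimation of a Quadratic Functional by Model Selection," *Ann. Statist., 28*, 2000, pp. 1302–1338.
17. Krengel, U., *Ergodic Theorems*, de Gruyter, Berlin, 1985.
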